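# Proportional response dynamics beyond gross substitutes in homogeneous Fisher markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study proportional response in Fisher markets with concave homogeneous utilities that have positive marginal utilities. Each buyer divides the budget according to the marginal contributions of the goods just received. This rule is known to converge for gross substitutes, which for CES utilities means an exponent $\rho\ge0$. We show that its threshold is $\rho=-1$, that is, elasticity of substitution $1/2$.

We assign a range of exponents to a general utility and prove convergence to a market equilibrium for any mixture of three kinds of utilities: those with exponents in $[0,1]$; those with exponents in $[-r,1]$, $r<1$, for which every wanted good is essential; and nested CES utilities with exponents in $(-1,1]$ whose linear nests have only goods as children. If each buyer's exponents lie in $[0,\beta]$ or in $[-r,0]$, and the initial bids are even, the Eisenberg-Gale gap with $n$ goods at time $t$ is at most $\log n$ times the smaller of $\max(\beta,r)^t$ and $1/(1+(1-r)t)$. Conversely, every smooth utility whose exponents go below $-1$ produces a cycle in some two-buyer market.

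## 1. Introduction

A market equilibrium is a more convincing prediction when buyers can reach it by a simple rule. Proportional response is such a rule: it has no step size, and no buyer solves an optimization problem. Zhang [12] proved that it converges in the Fisher market with constant elasticity of substitution (CES) utilities of exponent $0<\rho\le1$, and asked about more general utilities and other Eisenberg-Gale markets. In this paper, we determine how much complementarity the rule tolerates when utilities are homogeneous.

In each period, every good is divided in proportion to the bids placed on it. A buyer with utility $u$ who receives the bundle $x$ then bids on good $j$ in proportion to $x_j\partial_ju(x)$. For CES utilities this is Zhang's rule. The general form is due to Cheung, Cole and Tao [4], who proved convergence for gross substitutes. The same authors had observed in [3] that the rule can cycle at $\rho=-1$, and for negative exponents they replaced it by a best response to the prices.

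We show that no replacement is needed when $\rho>-1$. The unmodified rule converges for every mixture of CES buyers with exponents in $(-1,1]$. It also converges for broad classes of homogeneous utilities in which one buyer regards some goods as substitutes and others as complements. These include all nested CES utilities with exponents in $(-1,1)$. When no single buyer has exponents of both signs, we obtain rates for the last iterate that depend only on the range of exponents and the initial bids. In particular, we obtain linear convergence beyond CES utilities, which answers a question of [4] within the homogeneous setting.

The earlier proofs use a Kullback-Leibler (KL) divergence from the equilibrium, through an inequality that fails for complements. We start instead from the Eisenberg-Gale objective, which increases for exponents down to $-1$. This does not suffice by itself: we give an example, with arbitrarily weak complementarity, that converges to a point which is not an equilibrium. Much of the proof is spent on excluding such limits.

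*Related work.* Proportional response was first analyzed by Wu and Zhang [10]. Birnbaum, Devanur and Xiao [1] identified it with mirror descent in linear markets and obtained an $O(1/t)$ rate. Kolumbus, Levy and Nisan [8] treated asynchronous updates in linear markets.

The closest works are [3, 4]. The first covers all CES exponents, but with a different rule for complements, and with damping when substitutes and complements are both present. The second covers strictly concave, strictly increasing gross substitutes utilities with normal goods, and gives a rate for the averaged prices. It does not assume homogeneity, whereas we do. Its homogeneous case is contained in case (a) of Theorem 3. Tao and Zheng [9] extended the rule of [3] for complements to total complements utilities. For tâtonnement beyond gross substitutes, see [2, 7].

Related ideas appear in the study of multiplicative algorithms. Yu [11] proved monotonicity of an algorithm for optimal designs when the criterion is concave in the inverse moment matrix, and our Lemma 6 is a market analogue of that result. Zhao [13] proved $O(1/t)$ rates for multiplicative gradient methods. Chu and Li [5] analyze such methods under a two-sided curvature condition similar in spirit to ours, with an application to CES markets. Our last step in the proof of Theorem 3, which centers the KL divergence at a limit point, follows [12].

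## 2. Preliminaries

Logarithms are natural. Products, quotients and powers of vectors are taken coordinatewise.

*Fisher market.* There are $m$ buyers and $n$ divisible goods, each in unit supply. Buyer $i$ has a budget $b_i>0$, with $\sum_ib_i=1$, and wants a nonempty set $S_i$ of goods. Every good is wanted by some buyer. The bundles and bids of buyer $i$ are indexed by $S_i$.

Throughout, a *utility* is a continuous concave function $u:\mathbb R_+^S\to\mathbb R_+$ that is homogeneous of degree one and is differentiable, with positive partial derivatives, at positive bundles.

*Market equilibrium.* An equilibrium consists of prices $p^*\ge0$ and an allocation $x^*$ with $\sum_ix^*_{ij}=1$, such that $x_i^*$ maximizes $u_i$ subject to $p^*\cdot x_i\le b_i$. Write $u_i^*=u_i(x_i^*)$ and $b^*_{ij}=p^*_jx^*_{ij}$. By homogeneity, optimality of $x_i^*$ means that $p^*\cdot x_i^*=b_i$ and

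$$u_i(y)\le u_i^*\,\frac{p^*\cdot y}{b_i}\qquad\text{for all }y\ge0. \tag{1}$$

By Eisenberg's theorem [6], equilibria exist, and their allocations are the maximizers of the Eisenberg-Gale objective $F(x)=\sum_ib_i\log u_i(x_i)$.

*Proportional response dynamics.* The *shares* of $u$ at a positive bundle are $s_j(x)=x_j\partial_ju(x)/u(x)$. They sum to one by Euler's identity. Starting from positive bids with $\sum_jb_{ij}(0)=b_i$, the dynamics is

$$p_j(t)=\sum_ib_{ij}(t),\qquad x_{ij}(t)=\frac{b_{ij}(t)}{p_j(t)},\qquad b_{ij}(t+1)=b_i\,s_{ij}(x_i(t)).$$

We write $u_i(t)=u_i(x_i(t))$ and measure progress by the gap $G(t)=F(x^*)-F(x(t))$. When $t$ is fixed we omit it and use a prime for time $t+1$.

*Exponents.* For a probability vector $s$, let $M_\rho(z;s)=(\sum_js_jz_j^\rho)^{1/\rho}$ and $M_0(z;s)=\prod_jz_j^{s_j}$. Coordinates of weight zero are ignored. These means are nondecreasing in $\rho$. We say that $u$ has *exponents in $[\alpha,\beta]$* if, for all positive $x$ and $z$,

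$$M_\alpha(z;s(x))\le\frac{u(zx)}{u(x)}\le M_\beta(z;s(x)). \tag{2}$$

By concavity, the upper bound always holds with $\beta=1$. A CES utility of exponent $\rho$ satisfies (2) with $\alpha=\beta=\rho$. Thus (2) places the elasticity of substitution between $1/(1-\alpha)$ and $1/(1-\beta)$, without requiring it to be constant.

A *nested CES* utility is given by a rooted tree whose leaves are the wanted goods, each appearing once. Each internal node $a$, called a nest, has an exponent $\rho_a\le1$ and positive weights $w_k$ on its children, summing to one. A leaf has value $v_j=x_j$, a nest has value $v_a=M_{\rho_a}((v_k)_k;w)$, and the utility is the value of the root. Arbitrary positive weights can be brought to this form by scaling the utility. A nest is *linear* if $\rho_a=1$.

**Lemma 1.**

1. *If $u$ is $C^2$ at positive bundles and $f(y)=\log u(e^y)$, then (2) holds if and only if $\alpha\operatorname{Var}_s(\xi)\le\xi^T\nabla^2f\,\xi\le\beta\operatorname{Var}_s(\xi)$ at all points and for all $\xi$. Here $s=\nabla f$ is the share vector.*
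2. *If $U,v_1,\dots,v_k$ have exponents in $[\alpha,\beta]$, then so does $U(v_1,\dots,v_k)$, even if the $v_l$ depend on common goods.*
3. *A utility whose demand is single-valued and satisfies gross substitutes has exponents in $[0,1]$.*

PROOF. 1. For $\alpha\neq0$, the lower bound in (2) is the tangent inequality for $h(\omega)=u(\omega^{1/\alpha})^\alpha/\alpha$, so it holds exactly when $h$ is convex. The second derivative of $h$ in the direction $\alpha\omega\xi$ is $u^\alpha(\xi^T\nabla^2f\,\xi-\alpha\operatorname{Var}_s(\xi))$. For $\alpha=0$, use $f$ in place of $h$. The upper bound is treated in the same way.

2. By the chain rule, the shares of the composition are the shares of the $v_l$, averaged with the shares of $U$ as weights. Power means of a common order compose in the same way.

3. Let $\eta(\pi)$ be the logarithm of the least cost of one unit of utility at prices $e^\pi$. Its gradient is the vector of optimal spending fractions. These sum to one, and gross substitutes makes $\partial_j\eta$ nondecreasing in $\pi_k$ for $k\ne j$. The Hessian of any mollification of $\eta$ therefore has nonnegative off-diagonal entries and zero row sums. Hence $\eta$ is concave. It follows that $f(y)=\inf_\pi[\log\sum_je^{y_j+\pi_j}-\eta(\pi)]$ is convex. □

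The converse of part 3 fails. By part 2, the utility $((x_1x_2)^{1/4}+x_3^{1/2})^2$ has exponents in $[0,1/2]$, yet raising the price of good 1 lowers the demand for good 2.

**Lemma 2.** *Suppose that $u$ has exponents in $[\alpha,\beta]$. Then $s$ extends continuously to all $x\ge0$ with $u(x)>0$. At such a point, $s(x)$ is the gradient of $z\mapsto u(zx)/u(x)$ at $z=\mathbf 1$, and (2) holds for every $z\ge0$ that is positive on the support of $s(x)$. At an equilibrium, a buyer with this utility has $b^*_{ij}=b_is_j(x_i^*)$.*

PROOF. Let positive bundles tend to $x$, and let $\sigma$ be a limit point of their shares. Then (2) holds at $x$ with $\sigma$ in place of $s(x)$. Both means have value 1 and gradient $\sigma$ at $z=\mathbf 1$. So $\sigma$ is the stated gradient and does not depend on the sequence. Coordinates of $z$ outside the support of $\sigma$ can be sent to zero by continuity.

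Finally, (1) gives $u(zx_i^*)/u_i^*\le\sum_jb^*_{ij}z_j/b_i$, with equality at $z=\mathbf 1$. Comparing gradients there proves the last claim. □

*Main results.* Our convergence theorem allows three types of buyers in the same market.

**Theorem 3.** *Suppose that each buyer's utility is of one of the following types.*

*(a) It has exponents in $[0,1]$.*

*(b) It has exponents in $[-r,1]$ for some $r<1$, and it vanishes whenever a wanted good is missing.*

*(c) It is nested CES with all exponents in $(-1,1]$, and the children of every linear nest are leaves.*

*Then, from any positive initial bids, the bids, prices and allocations converge to those of a single market equilibrium. Its prices are positive, and $G(t)=o(1/t)$. The restriction on linear nests can be dropped if every good is wanted by some buyer of type (a) or (b).*

A utility with exponents in $[-r,0]$, $r<1$, is of type (b), because (2) bounds it above by a Cobb-Douglas function. So Theorem 3 applies to the markets of the next theorem, and we denote the limit by $x^*,p^*,b^*$.

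**Theorem 4.** *Let $0<\beta\le1$, $0\le r<1$ and $\kappa=\max(\beta,r)$. Suppose that each buyer has exponents in $[0,\beta]$ or in $[-r,0]$, and that $b_{ij}(0)\ge b_i/N$ for all $j\in S_i$. Then for all $t\ge1$,*

$$G(t)\le\min\Big\{\kappa^t,\ \frac1{1+(1-r)t}\Big\}\log N,\qquad \mathrm{KL}(b^*\|b(t))\le\frac{\kappa^t\log N}{1-r},$$

$$\sum_j\Big(\sqrt{p_j(t+1)}-\sqrt{p_j^*}\Big)^2\le G(t).$$

Even initial bids give $N=n$. The bounds do not depend on the budgets, the number of buyers, or any other feature of the utilities.

The cycle in [3] shows that the exponent $-1$ cannot be admitted in these theorems. The next result shows that every smooth utility beyond $-1$ fails as well, and that the vanishing condition in (b) cannot simply be omitted.

**Theorem 5.**

1. *Let $u$ be $C^2$ at positive bundles, and suppose that it does not have exponents in $[-1,1]$. For suitable supplies of the goods, there is a market consisting of this buyer and one Cobb-Douglas buyer in which the dynamics has an orbit of period two.*
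2. *For every $0<r<1$, there is a market with three buyers and four goods, all utilities having exponents in $[-r,1]$, in which the dynamics converges from some positive bids to a point that is not an equilibrium.*

## 3. The convergence proof

Fix $r\in[1/2,1)$ such that all buyers have exponents in $[-r,1]$ and all nests have $\rho_a\ge-r$. This is possible by Lemma 1.2. Define

$$\Delta(t)=\sum_{ij}p_j(t+1)\Big(\sqrt{x_{ij}(t+1)}-\sqrt{x_{ij}(t)}\Big)^2 .$$

**Lemma 6.** $G(t)-G(t+1)\ge(1-r)\Delta(t)$.

PROOF. The shares of buyer $i$ at $x_i$ are $p'_jx'_{ij}/b_i$. By (2) and $\log y\le y-1$,

$$\log\frac{u_i'}{u_i}\ge\frac1r\Big(1-\frac1{b_i}\sum_jp_j'\,x_{ij}^r(x'_{ij})^{1-r}\Big).$$

The arithmetic-geometric mean inequality gives $x^r(x')^{1-r}\le(2r-1)x+(2-2r)\sqrt{xx'}$. Multiply the display by $b_i$ and sum over $i$. Since $\sum_{ij}p'_jx_{ij}=\sum_{ij}p'_jx'_{ij}=1$, we get

$$G-G'\ge\frac{2-2r}r\Big(1-\sum_{ij}p_j'\sqrt{x_{ij}x'_{ij}}\Big)=\frac{1-r}r\,\Delta.\qquad\square$$

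Consequently $F(x(t))$ increases to a limit and $\Delta(t)\to0$. As $u_i(t)\le u_i(\mathbf 1)$ for every $i$, all utilities stay bounded away from zero. Lemma 2 therefore applies at every limit point.

PROOF (THEOREM 3). The proof has five steps.

**1. The prices and the utilities converge.**

Take a sequence of times along which $x(t)\to x$ and $x(t+1)\to x'$. Along it, $b_{ij}(t+1)\to b_is_{ij}(x_i)$. Since $\Delta(t)\to0$, the bundles $x_i$ and $x_i'$ agree on the support of $s_i(x_i)$. By Lemma 2 and the monotonicity of $u_i$,

$$u_i(zx_i')\ge u_i(x_i)M_{-r}(z;s_i(x_i))\qquad\text{for all positive }z.$$

Because $F(x')=F(x)$, equality holds at $z=\mathbf 1$ for every $i$. Comparing gradients gives $s_i(x'_i)=s_i(x_i)$. By compactness, it follows that $b(t+1)-b(t)\to0$ and $u_i(t+1)-u_i(t)\to0$. In particular, every limit point $(x,b,p)$ satisfies

$$b_{ij}=p_jx_{ij}=b_is_{ij}(x_i). \tag{3}$$

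Let $(x,b,p)$ and $(\tilde x,\tilde b,\tilde p)$ be limit points whose bids have the same support $E$. Let $y$ equal $\tilde x$ on $E$ and zero elsewhere. Lemma 2 and (3) give, for positive $z$,

$$u_i(\tilde x_i)\,M_{-r}(z;s_i(\tilde x_i))\le u_i(zy_i)\le u_i(x_i)\sum_j\frac{p_jy_{ij}z_j}{b_i}. \tag{4}$$

At $z=\mathbf 1$ this yields

$$\log\frac{u_i(\tilde x_i)}{u_i(x_i)}\le\log\frac{p\cdot y_i}{b_i}\le\frac{p\cdot y_i}{b_i}-1 .$$

With weights $b_i$, the left sides sum to zero and the right sides to at most zero. Hence $p\cdot y_i=b_i$ and $u_i(\tilde x_i)=u_i(x_i)$. Comparing gradients in (4) now gives $\tilde b_{ij}=p_jy_{ij}$. Also $\tilde b_{ij}=\tilde p_jy_{ij}$, and goods not met by $E$ have price zero at both points. So $\tilde p=p$.

Thus the prices and utilities have finitely many limit points. A bounded sequence with finitely many limit points and vanishing increments converges. Denote the limits by $\bar p$ and $\bar u_i$. In the next three steps we prove that $\bar p$ is positive and that

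$$u_i(y)\le\bar u_i\,\frac{\bar p\cdot y}{b_i}\qquad\text{for all }y\ge0. \tag{5}$$

**2. Buyers of types (a) and (b) satisfy (5), and their goods have positive limit prices.**

Let $g_{ij}=x'_{ij}/x_{ij}$. For any buyer and any $y\ge0$, concavity gives

$$u_i(y/g_i)\le\nabla u_i(x_i)\cdot(y/g_i)=u_i(t)\,p'\cdot y/b_i.$$

If the buyer has exponents in $[\alpha,1]$ and $u_i(y)>0$, we combine this with the lower bound in (2) at $y$ and obtain

$$M_{-\alpha}(g_i;s_i(y))\ge\frac{b_i\,u_i(y)}{u_i(t)\;p(t+1)\cdot y}. \tag{6}$$

For type (a), take $\alpha=0$. If (5) failed for a positive $y$, then (6) would make $\sum_js_{ij}(y)\log x_{ij}(t)$ grow by a fixed amount at every late step. This is impossible, since the sum is at most zero. By continuity, (5) holds for all $y$. Moreover $u_i(y)\ge u_i(\mathbf 1)\prod_jy_j^{s_{ij}(\mathbf 1)}$ is unbounded in each coordinate, so (5) forces $\bar p_j>0$ on $S_i$.

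For type (b), any limit point $x_i$ is a positive bundle, because its utility is positive. By (3), $\bar p_j=b_i\partial_ju_i(x_i)/\bar u_i>0$ on $S_i$. Concavity then gives (5).

**3. All limit prices are positive.**

If every good is wanted by a buyer of type (a) or (b), this follows from Step 2. Otherwise we use the restriction on linear nests, which is needed only in this step.

For a node $k$ in the tree of a buyer of type (c), let $B_k(t)$ be the buyer's total bid on the leaves of its subtree. Let $c_k(t)=B_k(t)/v_k(t)$ be its cost per unit. Note that $v_k\le1$, and that $c_j=p_j$ at a leaf. For a child $k$ of a nest $a$, put $\pi_k=B_k/B_a$. The chain rule and homogeneity give

$$\pi_k(t+1)=w_k\Big(\frac{v_k(t)}{v_a(t)}\Big)^{\rho_a},\qquad \frac1{c_a(t)}=M_{\rho_a}\Big(\Big(\frac{\pi_k(t)}{c_k(t)}\Big)_k;w\Big). \tag{7}$$

Call a node *ordinary* if it is not a child of a linear nest. All nests are ordinary.

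We first show that $B_k(t)$ converges for ordinary $k$. At a limit point, call a node *active* if $B_k>0$. The root has positive value. Suppose that an active nest $a$ has positive value. If $\rho_a\le0$, all its children have positive value, and by (7) all are active. If $\rho_a>0$, a child is active exactly when its value is positive. So all active nodes have positive value, and (7) holds at active nests with the time indices removed. Inactive children contribute zero.

For $\rho_a<1$, it follows that $\pi_k$ is proportional to $(w_kc_k^{-\rho_a})^{1/(1-\rho_a)}$ over the active children. For $\rho_a=1$, it follows that $c_a=c_k/w_k$ for each active child. Active leaves have $c_j=\bar p_j$. Thus the set of active nodes determines their costs from the leaves upward, and then determines the ordinary $B_k$ from the root downward. As in Step 1, these $B_k(t)$ converge.

Let $D$ be the set of ordinary nodes $k$, over all trees, such that $B_k(t)\to0$ while the parent $a$ has $\lim B_a(t)>0$. By the description of the limit points, $0<\rho_a<1$ and $v_a(t)$ is bounded away from zero. Hence

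$$B_k(t+1)=\Theta\big(v_k(t)^{\rho_a}\big)\qquad(k\in D). \tag{8}$$

Constants in this step depend on the trajectory but not on $t$.

Consider a leaf $j$ of buyer $i$ that lies in no subtree rooted in $D$. Either its bid has a positive limit, or its parent $a$ is linear and $\lim B_a>0$. In the second case $x'_{ij}/x_{ij}\ge w_jB'_a/p'_j$, so $p_j\to0$ would contradict $x_{ij}\le1$. In both cases $\bar p_j>0$. It therefore suffices to show that $D$ is empty.

Suppose not, and let $\mu(t)=\max_{k\in D}B_k(t)$, which tends to zero. For any node $k$ of buyer $i$, let

$$L_k=\sum_{j\text{ in the subtree of }k}p'_jx_{ij},\qquad \ell_k=L_k/v_k .$$

Goods with $\bar p_j>0$ satisfy $p'_j=O(p_j)$. Goods with $\bar p_j=0$ receive bids only from subtrees rooted in $D$, so they satisfy $p'_j=O(\mu')$. Therefore

$$L_k=O(\max(\mu,\mu'))\qquad(k\in D). \tag{9}$$

We claim that every node satisfies

$$c_k'=O(\ell_k^{\,r}). \tag{10}$$

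At a leaf, $c_j'=\ell_j=p_j'\le1$, so the claim holds. Assume it for the children of $a$. Since $L_k\le L_a$, they satisfy $c'_k=O(\ell_a^{\,r}(v_a/v_k)^r)$. We apply (7) in three cases.

- If $\rho_a>0$, choose a child with $v_k\ge v_a$. Then $\pi'_k\ge w_k$ and $1/c'_a\ge w_k^{1/\rho_a}\pi_k'/c'_k$, which gives (10).
- If $\rho_a=0$, then $c'_a=\prod_k(c'_k/w_k)^{w_k}$ and $\prod_k(v_a/v_k)^{w_k}=1$, which gives (10).
- If $\rho_a<0$, then $c'_a\le\max_kc_k'/\pi_k'=O(\ell_a^{\,r}\max_k(v_a/v_k)^{r+\rho_a})$. Here $r+\rho_a\ge0$ and $v_a/v_k\le w_k^{1/\rho_a}$, which gives (10).

Now choose $k\in D$ with $B_k(t+1)=\mu(t+1)$, and let $\rho\in(0,1)$ be the exponent of its parent. By (9) and (10),

$$v_k'=\mu'/c_k'=\Omega\big(\mu'\,v_k^r/\max(\mu,\mu')^r\big).$$

Raise this to the power $\rho$ and use (8) at times $t$ and $t+1$. This gives

$$\mu(t+2)=\Omega\Big(\frac{\mu(t+1)^{\rho+r}}{\max(\mu(t),\mu(t+1))^{r\rho}}\Big).$$

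In terms of $R(t)=\mu(t+1)/\mu(t)$, this reads

$$R(t+1)=\Omega\big(\mu(t+1)^{-(1-r)(1-\rho)}\min(1,R(t))^{r\rho}\big).$$

Since $\mu\to0$ and $\rho$ takes finitely many values, $R(t+1)\ge2\min(1,R(t))$ for all large $t$. So eventually $R(t)\ge2$, contradicting $\mu\to0$.

**4. Nested CES buyers satisfy (5).**

Let $e_k>0$ be the least cost of one unit of $v_k$ at the positive prices $\bar p$. We show from the leaves upward that $c_k(t)\to e_k$. This is clear at a leaf. For two children $k,l$ of a nest $a$ with exponent $\rho$, (7) gives

$$\log\frac{\pi_k(t+1)}{\pi_l(t+1)}=\rho\log\frac{\pi_k(t)}{\pi_l(t)}+\log\frac{w_kc_k(t)^{-\rho}}{w_lc_l(t)^{-\rho}},$$

and the last term converges by induction.

If $|\rho|<1$, then $\pi(t)$ tends to the probability vector proportional to $(w_ke_k^{-\rho})^{1/(1-\rho)}$. If $\rho=1$, then $\pi_k(t)\to0$ unless $k$ maximizes $w_k/e_k$. In both cases $1/c_a(t)$ tends to $\max_\pi M_\rho((\pi_k/e_k)_k;w)=1/e_a$, where $\pi$ ranges over probability vectors. At the root we get $\bar u_i=b_i/e_{\rm root}$, which is (5).

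**5. The dynamics converges to a single equilibrium.**

By (3) and (5), every limit point is an equilibrium with prices $p^*=\bar p$, and so $G(t)\to0$. Fix a limit point $x^*$ and put

$$\Phi(t)=\sum_jp_j^*\sum_ix^*_{ij}\log\frac{x^*_{ij}}{x_{ij}(t)}\ge0 .$$

Apply (6) with $\alpha=-1$ and $y=x_i^*$, take logarithms, and sum with weights $b_i$. Using Lemma 2, $\log y\le y-1$ and $\sum_ip'\cdot x_i^*=1$, we obtain $\sum_{ij}b^*_{ij}(g_{ij}-1)\ge G(t)$. Since $\log g\ge(g-1)-(g-1)^2/g$,

$$\Phi(t)-\Phi(t+1)=\sum_{ij}b^*_{ij}\log g_{ij}\ge G(t)-\sum_{ij}b^*_{ij}\frac{(x'_{ij}-x_{ij})^2}{x_{ij}x'_{ij}}. \tag{11}$$

By Pinsker's inequality, there is $\delta>0$ such that $\Phi(t)\le\delta$ implies $x(t)\ge x^*/2$. Since $\bar p>0$ and $\Delta(t)\to0$, for large $t$ it also implies $x(t+1)\ge x^*/4$. The last sum in (11) is then $O(\Delta(t))$. By Lemma 6, it is at most $C(G(t)-G(t+1))$ for a constant $C$.

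Thus $V=\Phi+CG$ satisfies $V(t+1)\le V(t)-G(t)$ whenever $t$ is large and $V(t)\le\delta$. As $x^*$ is a limit point, $\liminf V(t)=0$. So $V$ is eventually nonincreasing and tends to zero, which gives $x(t)\to x^*$. It also follows that $\sum_tG(t)<\infty$. Since $G$ is nonincreasing, $G(t)=o(1/t)$. □

## 4. The rate of convergence

The following lemma bounds the change in a buyer's shares. Its proof adapts the usual argument for cocoercivity of the gradient of a smooth convex function. For positive $x$ and for $y$ with $u(y)>0$, let

$$A(y,x)=\log\frac{u(x)}{u(y)}-\sum_js_j(y)\log\frac{x_j}{y_j},$$

where the sum runs over the support of $s(y)$.

**Lemma 7.** *If $u$ has exponents in $[0,\rho]$ with $\rho>0$, or in $[\rho,0]$ with $\rho<0$, then $\mathrm{KL}(s(y)\|s(x))\le\rho A(y,x)$.*

PROOF. Let $K$ denote the divergence, and put $z=(s(y)/s(x))^{1/\rho}$, so that $M_\rho(z;s(x))=1$. If $\rho>0$, the upper bound in (2) at $x$ extends by continuity to $z\ge0$. Together with the lower bound at $y$, it gives

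$$\log u(x)\ge\log u(zx)\ge\log u(y)+\sum_js_j(y)\log\frac{x_j}{y_j}+\frac K\rho .$$

If $\rho<0$, then $y$ is positive, and the other two bounds in (2) give the same chain reversed. In both cases, multiplying by $\rho$ proves the claim. □

PROOF (THEOREM 4). Let $I_+$ be the set of buyers with exponents in $[0,\beta]$, and let $I_-$ be the rest. Put $A_i(t)=A(x_i^*,x_i(t))$, computed with $u_i$, and define

$$A_+(t)=\sum_{i\in I_+}b_iA_i(t),\qquad\Psi(t)=A_+(t)+\frac{G(t)}{1-r}.$$

By Lemma 7, $A_+\ge0$.

**1. The potential decreases.**

Fix $t$ and write $s_i=s_i(x_i)$. Since $x'_{ij}=b_is_{ij}/p'_j$, Jensen's inequality gives

$$\sum_j\sigma_j\log\frac{y_j}{x'_{ij}}\le\mathrm{KL}(\sigma\|s_i)+\log\frac{p'\cdot y}{b_i} \tag{12}$$

for every probability vector $\sigma$ and every $y\ge0$ that is positive on its support. Define

$$P_i=\log\frac{p'\cdot x_i^*}{b_i},\qquad\gamma_i=\log\frac{u_i'}{u_i}+\log\frac{p'\cdot x_i}{b_i}.$$

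By (2), $u_i'/u_i\ge M_{-1}(x_i'/x_i;s_i)=b_i/(p'\cdot x_i)$, so $\gamma_i\ge0$ for every buyer. Jensen's inequality and market clearing give $\sum_ib_iP_i\le0$ and $\sum_ib_i\gamma_i\le G-G'$.

For $i\in I_+$, apply (12) with $\sigma=s_i(x_i^*)$ and $y=x_i^*$, and then Lemma 7:

$$A_i'+\log\frac{u_i^*}{u_i'}=\sum_j\sigma_j\log\frac{x^*_{ij}}{x'_{ij}}\le\beta A_i+P_i. \tag{13}$$

For $i\in I_-$, take instead $\sigma=s_i(x_i')$, and let $K_i=\mathrm{KL}(\sigma\|s_i)$. Lemma 7, followed by (12) with $y=x_i$, gives

$$K_i\le r\Big(\log\frac{u'_i}{u_i}+\sum_j\sigma_j\log\frac{x_{ij}}{x'_{ij}}\Big)\le r(\gamma_i+K_i).$$

The upper bound in (2) at $x_i'$, followed by (12) with $y=x_i^*$, now gives

$$\log\frac{u_i^*}{u_i'}\le\sum_j\sigma_j\log\frac{x^*_{ij}}{x'_{ij}}\le K_i+P_i\le\frac r{1-r}\gamma_i+P_i. \tag{14}$$

Summing (13) and (14) with weights $b_i$, we get $A_+'+G'\le\beta A_++\frac r{1-r}(G-G')$. That is,

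$$\Psi(t+1)\le\beta A_+(t)+\frac{r\,G(t)}{1-r}\le\min\{\kappa\Psi(t),\ \Psi(t)-G(t)\}. \tag{15}$$

**2. The gap.**

By the assumption on the initial bids,

$$H_i:=\log\sum_js_{ij}(x_i^*)\frac{x^*_{ij}}{x_{ij}(0)}\le\log N+\log\frac{p(0)\cdot x_i^*}{b_i},$$

so $\sum_ib_iH_i\le\log N$. For $i\in I_+$, Jensen's inequality gives $A_i(0)+\log(u_i^*/u_i(0))\le H_i$. For $i\in I_-$, the lower bound in (2) at $x_i^*$, with exponent $-1$, gives $\log(u_i^*/u_i(0))\le H_i$. Hence $A_+(0)+G(0)\le\log N$, and $\Psi(0)\le\log N/(1-r)$.

By (15), $G(t)\le(1-r)\Psi(t)\le\kappa^t\log N$. Since $G$ is nonincreasing, (15) also gives

$$\Big(\frac1{1-r}+t\Big)G(t)\le\Psi(t)+\sum_{\tau<t}G(\tau)\le\frac{\log N}{1-r}.$$

**3. The bids.**

The quantities $\log(u_i^*/u_i)+\log(p^*\cdot x_i/b_i)$ are nonnegative by (1), and their weighted sum is at most $G$. By Lemma 2 and Jensen's inequality, each is at least $-A_i$. So Lemma 7 gives

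$$\mathrm{KL}(b^*\|b(t+1))=\sum_ib_i\,\mathrm{KL}(s_i(x_i^*)\|s_i)\le\beta A_+(t)+rG(t)\le\kappa\Psi(t)\le\frac{\kappa^{t+1}\log N}{1-r}.$$

**4. The prices.**

For buyer $i$, let $z_j=(b'_{ij}/(p_j^*x_{ij}))^{1/2}$ and $T_i=b_i^{-1}\sum_j(p^*_jx_{ij}b'_{ij})^{1/2}$. Then $M_{-1}(z;s_i)=1/T_i$ and $p^*\cdot(zx_i)=b_iT_i$. By (2) and (1), $u_i/T_i\le u_i(zx_i)\le u_i^*T_i$. Using $e^y\ge1+y$ and the Cauchy-Schwarz inequality, we obtain

$$1-\frac G2\le\sum_ib_i\sqrt{u_i/u_i^*}\le\sum_ib_iT_i\le\sum_j\sqrt{p_j^*p_j'}.$$

Both price vectors sum to one, so this is the stated bound. □

We note that buyers of type (a) can also be combined with the non-homogeneous buyers of [4]. Let $q_{ij}=b'_{ij}/x_{ij}$. For type (a), Lemma 7 with $\rho=1$ and (1) give $\sum_jb^*_{ij}\log(p_j^*/q_{ij})\le p^*\cdot x_i-b_i$. Lemma 13 of [4] gives the same inequality for strictly concave, strictly increasing gross substitutes utilities with normal goods. Summing it over the buyers, as in [4], yields $\mathrm{KL}(b^*\|b')\le\mathrm{KL}(b^*\|b)-\mathrm{KL}(p^*\|p)$. So the prices converge to equilibrium prices in these mixed markets too.

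## 5. Failure of convergence

PROOF (THEOREM 5). (1) By Lemma 1.1, there are a positive bundle $x^0$ and a vector $\xi$ with $\xi^T\nabla^2f\,\xi<-\operatorname{Var}_s(\xi)$. Adding a constant to $\xi$ changes neither side, so we may assume that $\operatorname{Var}_s(\xi)=\sum_js_j\xi_j^2$. Hence we can choose $\xi\ne0$ with $\nabla^2f\,\xi=\lambda\operatorname{diag}(s)\xi$ and $\lambda<-1$.

Let $x^\pm=x^0e^{\pm\varepsilon\xi}$ and $s^\pm=s(x^\pm)$. Since $s=\nabla f$,

$$\log(x_j^-/x_j^+)=-2\varepsilon\xi_j,\qquad\log(s_j^+/s_j^-)=2\varepsilon\lambda\xi_j+o(\varepsilon).$$

So, for small $\varepsilon>0$ and $\xi_j\ne0$, the ratio $x_j^-/x_j^+$ lies strictly between $1$ and $s_j^+/s_j^-$. As $d$ runs from $0$ to $\infty$, the ratio of $s_j^+/(s_j^++d)$ to $s_j^-/(s_j^-+d)$ runs from $1$ to $s_j^+/s_j^-$. There are therefore $d_j>0$ and $Q_j>0$ such that

$$x_j^-=Q_j\frac{s_j^+}{s_j^++d_j},\qquad x_j^+=Q_j\frac{s_j^-}{s_j^-+d_j}.$$

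If $\xi_j=0$, these equations hold with $d_j=0$ and $Q_j=x_j^0$.

Take supplies $Q_j$, and give the buyer budget 1. Add a Cobb-Douglas buyer with budget $\sum_jd_j$ and weights proportional to $d_j$, who always bids $d_j$. The budgets can be normalized without changing the allocations. The bids $s^+$ buy the bundle $x^-$, whose response is $s^-$. These bids buy $x^+$, whose response is $s^+$.

(2) Let $\tau=r/(1+r)$, $r_0=r/2$ and $\tau_0=r_0/(1+r_0)<\tau$. Put $\theta=2^{1/\tau}$ and $\varepsilon=r_0^4/(64\theta)$. Let $v(x_1,x_2)$ be the CES utility with exponent $-r_0$ and equal weights, and let $\nu(\zeta)$ be its gradient when $\log(x_1/x_2)=\zeta$. Consider the union of two curves

$$\Gamma=\{(\nu(\zeta),\theta,\varepsilon):0\le\zeta\le1\}\cup\{(\nu(\zeta),\varepsilon,\theta):-1\le\zeta\le0\}.$$

Let $K$ be the convex hull of $\{q^\tau:q\in\Gamma\}$, and define

$$u(x)=\min_{\omega\in K}\sum_{j=1}^4x_j\omega_j^{1/\tau}.$$

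This function is continuous, concave and homogeneous. For positive $x$, the minimizer is unique by strict convexity, so $u$ is differentiable with positive gradient $q=\omega^{1/\tau}$. A point $q^\tau\in K$ is the minimizer if and only if

$$\sum_jx_jq_j\big((\tilde q_j/q_j)^\tau-1\big)\ge0 \tag{16}$$

for all $\tilde q\in\Gamma$, or equivalently for all $\tilde q$ with $\tilde q^\tau\in K$. Taking $\tilde q=\nabla u(zx)$ and using Hölder's inequality, we get

$$1\le\sum_js_j(x)\Big(\frac{z_j\tilde q_j}{q_j}\Big)^\tau z_j^{-\tau}\le\Big(\frac{u(zx)}{u(x)}\Big)^\tau\Big(\sum_js_j(x)z_j^{-r}\Big)^{1-\tau}.$$

So $u$ has exponents in $[-r,1]$.

We claim that there is $c>0$ with the following property. Let $x$ be positive and $\zeta=\log(x_1/x_2)$. If

$$x_1+x_2=1,\qquad 0<|\zeta|\le1,\qquad x_3+x_4\le c\zeta^2, \tag{17}$$

then $\nabla u(x)$ is the point $q\in\Gamma$ with parameter $\zeta$.

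To verify (16), let $\tilde q\in\Gamma$ have parameter $\tilde\zeta$. The two numbers $(\tilde q_j/q_j)^{\tau_0}$, $j=1,2$, have mean 1 under the shares of $v$ at $(x_1,x_2)$, and their ratio is $e^{-r_0(\tilde\zeta-\zeta)}$. The power $\tau/\tau_0>1$ is strongly convex on their compact range. So the first two terms of (16) sum to at least $c'(\tilde\zeta-\zeta)^2$, for a constant $c'>0$. If $\tilde q$ is on the same curve as $q$, the last two terms vanish. Otherwise they sum to at least $-\theta(x_3+x_4)$, while $|\tilde\zeta-\zeta|\ge|\zeta|$. The claim follows with $c=c'/\theta$.

Take two buyers with utility $u$ and a third with utility $\sqrt{x_3x_4}$, all with budget $1/3$. The third always bids $1/6$ on each of goods 3 and 4. The utility $u$ is unchanged by exchanging goods 1 and 2 together with goods 3 and 4. Let the initial bids of buyer 2 be those of buyer 1 after this exchange. The dynamics preserves the symmetry, so the bundle $x$ of buyer 1 always has $x_1+x_2=1$.

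While (17) holds, $u(x)\ge1/4$. Since $p_3,p_4\ge1/6$, we have

$$\zeta(t+1)=-r_0\zeta(t),\qquad x_j(t+1)\le8q_j(t)x_j(t)\quad(j=3,4).$$

The sign of $\zeta$ alternates, so each of $q_3,q_4$ alternates between $\theta$ and $\varepsilon$. Hence $(x_3+x_4)/\zeta^2$ is multiplied by at most $8\theta/r_0^2$ in one step, and by at most $64\theta\varepsilon/r_0^4=1$ in two steps. Start with $\zeta(0)=1$ and $x_3(0)+x_4(0)\le cr_0^2/(8\theta)$. Then (17) holds forever.

It follows that the prices tend to $(\frac13,\frac13,\frac16,\frac16)$ and the bundle tends to $(\frac12,\frac12,0,0)$, whose utility is at most $1/2$. At these prices buyer 1 can afford $(0,0,1,1)$. That bundle has utility at least 1, because $\omega_3+\omega_4\ge\theta^\tau=2$ on $K$. So the limit is not an equilibrium. □

## 6. Conclusion

For the homogeneous utilities considered here, proportional response converges when the elasticity of substitution stays bounded above $1/2$, and every smooth utility that falls below $1/2$ can be made to cycle. Three questions remain. We do not know whether the restriction on linear nests is needed when no buyer of type (a) or (b) keeps the prices positive. For a buyer with exponents of both signs, our bound $o(1/t)$ has no explicit constant. Finally, our treatment of negative exponents relies on the Eisenberg-Gale objective, and it is open whether the same threshold holds without homogeneity, for example for separable concave utilities.
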